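# Hardwired Copying Switches Perform All-To-All Broadcast In k-ary n-dimensional Tori Within An Additive Constant Of The Optimum

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a k-ary n-dimensional torus with N = kⁿ nodes, all-port full-duplex all-to-all broadcast needs at least T₀ = ⌈(N−1)/2n⌉ steps if each link carries one indivisible datum per step. This paper considers hardwired switches, in which each outgoing link always repeats the same incoming link. If an incoming link may feed several outgoing links, then T₀ + C steps suffice for all k ≥ 3 and n ≥ 2, where C is an absolute constant. For all sufficiently large n, T₀ + 2 steps suffice. If each switch only permutes its links, then at least (N−1)/2n + N/(11200n²) − 1/4 steps are needed.

## I. INTRODUCTION

In an all-to-all broadcast, every processor of a network has a datum which all the others must learn. The operation loads the links, and it also loads the switches, which must decide at each step what to forward and where.

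Jung and Sakho [1] ask for broadcasts in the k-ary n-dimensional torus which use shortest paths, deliver no duplicates and load all links equally at each step. They conclude that, in their model, this is possible exactly when k is odd and n is a power of 2. They leave open which switching processes give efficient broadcasts for every arity and dimension.

The simplest switching process makes no decision at all. Each outgoing link is tied once and for all to one incoming link, so that the switch needs no header, no queue and no schedule. The aim of this paper is to determine what such a switch costs. Each link carries one datum per step, so the number of steps measures transmission time and is at least T₀ = ⌈(kⁿ−1)/2n⌉.

The cost depends on whether the switch can copy an input to several outputs. If it can, the cost is at most an absolute constant number of steps, for all k ≥ 3 and n ≥ 2, and at most two steps in large dimension. Duplicates can also be avoided, by silencing links at the start and closing them at the end. Shortest paths are necessarily given up. If the switch cannot copy, then in each fixed dimension it loses a constant fraction of the optimal time as k grows.

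Section II reviews earlier work and Section III defines the model. Section IV collects the combinatorial tools, which Section V uses to prove the upper and lower bounds. Section VI lists open questions.

## II. RELATED WORKS

Algorithms for this problem fall into two classes, according to whether the forwarding rule changes with time.

Time-dependent algorithms can reach the natural lower bounds. Šoch and Tvrdík [2] give an optimal non-combining algorithm for 2-dimensional tori. Bermond, Kodate and Pérennes [3] and Zhou [4] derive schedules from rotations of Cayley graphs. Yang and Wang [5] obtain near-optimal transmission time in multidimensional tori. For divisible data, Zhao et al. [6] obtain optimal latency and bandwidth on every torus.

Time-independent algorithms on tori were studied by Meyer and Sibeyn [7], whose work is the closest to this paper. When each node holds several packets, they use edge-disjoint Hamiltonian cycles. When each node holds one packet, they circulate the data on shorter cycles, which also supply the nodes lying beside them. Their bounds for this case exceed kⁿ/2n by a lower-order term which grows with the side length.

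The idea of supplying all nodes from a few long cycles is theirs. Here it is used with 2n one-way cycles, one for each incoming link, and with relay paths of bounded length. The position at which a node taps a cycle then no longer matters. The difficulty is that the cycles and the relay paths must use every link exactly once.

## III. PROBLEM DESCRIPTION

### A. Definitions

*1) Torus:* Let k ≥ 3, n ≥ 2, N = kⁿ and d = 2n. The node set is V = (Z_k)ⁿ. The *directions* are ±e₁, …, ±e_n, and the neighbours of v are the nodes v+s, where s is a direction. Each edge consists of two opposite *links*. The head of a link e is written h(e).

*2) All-to-all broadcast:* Each node starts with one indivisible datum and records all the data it receives. At each step a link carries at most one datum. The broadcast is complete when every node has every datum.

*3) Wiring:* A wiring f assigns to each link e leaving a node a link f(e) entering that node. At step 1 each node sends its datum on all its outgoing links. At step t+1 the link e carries what f(e) carried at step t. The *time* of f is the number of steps after which the broadcast is complete. The wiring is *non-copying* if f is a bijection.

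*4) Gating:* To gate a wiring is to leave prescribed links empty at step 1 and to close each link after a prescribed step. An empty slot is forwarded as an empty slot. Gating only removes receptions, so lower bounds on time also hold for gated wirings.

*5) Stream system:* The elements of Z_d are called *colours*. A stream system of *length* L and *depth* δ ≥ 1 is a family of maps g_α : V → V, one for each colour α, such that:

- (S1) for each v, the nodes g_α(v) are the d distinct neighbours of v;
- (S2) each g_α has a directed cycle C_α with at most L nodes, and these cycles cover V;
- (S3) the δ-th iterate g_α^δ(v) lies on C_α, for all v and α.

If g_α(v) = u, we say that the *arc* v→u has colour α. It means that v listens to u, so data travel against the arcs.

### B. Properties of wirings

**Property 1:** Every all-to-all broadcast takes at least T₀ = ⌈(N−1)/d⌉ steps, because a node receives at most d data per step.

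**Property 2:** Under a wiring f, the link e delivers at step t the datum of h(f^t(e)).

That datum has crossed exactly t links. Hence no wiring can keep to shortest paths once T₀ exceeds the diameter.

**Proposition 1:** A stream system of length L and depth δ gives a wiring of time at most L+δ−1. This wiring can be gated so that, within the same bound, each node receives each other datum exactly once and nothing else.

Proof: Feed the link from g_α(v) to v by the link from g_α²(v) to g_α(v). By (S1) this defines a wiring. At step t the node v receives the datum of g_α^t(v) for every α. For δ ≤ t ≤ δ+L−1 these nodes run through all of C_α, and the cycles cover V.

For the gating, choose for each node u one colour α with u ∈ C_α. At step 1 let u send only on its links of that colour. Let a be the least t ≥ 0 with g_α^t(v) ∈ C_α, and close the link of colour α into v after step a+|C_α|−1. Its feeding link closes at most one step earlier, so nothing is lost. The link delivers once each datum, other than that of v, whose chosen colour is α, and it delivers nothing else. ∎

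## IV. MATHEMATICAL FOUNDATIONS

### A. Definitions

*1) Box:* A box is a product of n intervals, each with at least two nodes, with its grid edges. Its *face s* is the set of its nodes v such that v+s is outside the box.

*2) Comb:* Consider a grid with columns 0, …, a−1 and an even number of rows, where a ≥ 3. Its comb is the following Hamiltonian cycle. Run along row 0, sweep the other rows back and forth within columns 1, …, a−1, finish the last row at column 0, and return along column 0.

*3) Ear:* An ear of a cycle is a subpath w, u, v, w′ such that ww′ is an edge outside the cycle. The turns of a comb in its last column give one ear for each pair of rows, and these ears are disjoint.

*4) Seeing a colour:* When the nodes are coloured, a node *sees* the colours of its neighbours.

We write x₊ = max(x, 0). We also use the fact that a ball of radius r has at most d^(r+1) nodes.

### B. Known results

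*Edmonds' branching theorem* [8]. Let R₁, …, R_q be nonempty sets of nodes of a digraph. Suppose that every nonempty node set X is left by at least as many arcs as there are indices j with R_j ∩ X = ∅. Then there are disjoint arc sets A₁, …, A_q with the following property. In A_j, the nodes of R_j have no outgoing arc, every other node has exactly one, and following the arcs always leads to R_j.

*Local Lemma* [9]. Suppose that each of finitely many events has probability at most p and is mutually independent of all but at most D of the others. If 3p(D+1) ≤ 1, then with positive probability none of them occurs.

*Bounded differences* [10]. Suppose that a function of r independent variables changes by at most 1 when one variable changes. Then it deviates from its mean by x or more with probability at most 2exp(−2x²/r).

*Read-2 bound* [11]. Suppose that r indicators, each of mean p, are functions of independent variables, and that each variable affects at most two of them. Then their sum is at most (p−ε)r with probability at most exp(−ε²r).

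### C. Properties

Write a box as B = {0, …, a−1} × Q, and fix a Hamiltonian path P₀, …, P_{ρ−1} of the cross-section Q. Then B contains a spanning grid with a columns and ρ rows, the rows being parallel to e₁.

**Lemma 1:** Let all sides of B be at least 2d. Then B has a cycle through all its nodes, except z = (a−1, P_{ρ−1}) if |B| is odd, which contains:

a) the edge P₀P₁ in column 0 and in column a−1;

b) the edge between columns 2j−2 and 2j−1, for 2 ≤ j ≤ n, in every row other than row ρ−2;

c) the edge P_{ρ−2}P_{ρ−1} in column 0.

Proof: If ρ is even, take the comb. If ρ is odd, take the comb of the first ρ−1 rows, which contains every edge of row ρ−2. Replace each edge of that row between columns 2t and 2t+1 by the three-edge detour through row ρ−1. A node is left out only if a is odd, and that node is z. ∎

The next lemma allows us to prescribe the faces through which each colour leaves a box.

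**Lemma 2:** Let B be a box and i a colour. Let g_i be the successor map of a directed cycle of B, of length at least 4, which misses at most one node z. If z exists, let g_i(z) be a neighbour of z in B. Colour the d faces with all the d−1 colours other than i, so that the two faces which share a colour are opposite. Then the maps g_α, α ≠ i, can be defined on B so that:

a) (S1) holds on B;

b) g_α(v) = v+s whenever v lies on a face s of colour α;

c) from any node of B, iterating g_α leads out of B through a face of colour α.

Proof: Let R_α be the union of the faces of colour α. Call an arc inside B *free* if g_i does not use it. We apply Edmonds' theorem to the free arcs and the sets R_α.

Let X ⊆ B be nonempty. Let S be the set of directions whose faces miss X, and let ν be the number of sets R_α which miss X. Then ν = |S| if X meets both faces of the repeated colour, and ν = |S|−1 otherwise.

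Let ∂ be the number of edges between X and B∖X. The cycle enters X as often as it leaves X, always by different edges, and the arc out of z uses a further edge. So at least ⌊∂/2⌋ free arcs leave X. Moreover, for s ∈ S, each line parallel to s which meets X contains an edge of B leaving X in direction s.

*Case 1:* X is a single node, lying on r faces. These faces have different colours. Both ν and the number of free arcs leaving X equal d−1−r.

*Case 2:* X lies in no line parallel to an axis. Then X meets at least two lines parallel to each direction, so ∂ ≥ 2|S| ≥ 2ν.

*Case 3:* |X| ≥ 2 and X lies in a line parallel to e_j. Then ∂ ≥ 2|S| − |S ∩ {±e_j}|. If ν = |S|−1, this is at least 2ν. Otherwise X meets two opposite faces, which must be the faces ±e_j, and ∂ ≥ 2|S| = 2ν.

So Edmonds' theorem defines g_α outside R_α, and we define it on R_α by b). The d colours use different arcs at each node, which gives a). Property c) follows because the arcs of colour α lead to R_α. ∎

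The last two lemmas concern large dimension. All asymptotic estimates in their proofs are uniform in k.

**Lemma 3:** Let n be sufficiently large. Suppose that V is partitioned into cycles C_α, α ∈ Z_d, and give each node the colour of its cycle. Suppose that:

a) each node sees at least 0.6d colours;

b) for each node v and colour α, at least 0.6d neighbours of v see α.

Then these cycles are the cycles of a stream system of depth 2.

Proof: Orient the cycles. For each node u and each colour α that it sees, fix a neighbour of colour α, namely the successor of u if u ∈ C_α. Form a random set K(u) which contains the colour of u, and contains each other colour seen by u independently with probability 0.01. For α ∈ K(u), let g_α(u) be the fixed neighbour.

At a node v there remain r = d−|K(v)| neighbours and r colours. Join a remaining neighbour u to a remaining colour α if α ∈ K(u). A perfect matching of this bipartite graph completes the definition of the maps at v, with g_α²(v) ∈ C_α for all α.

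We have |K(v)| ≤ 0.02d except with probability exp(−Ω(d)). Condition on such a K(v). Call a remaining pair (u, α) a *candidate* if u sees α. Each vertex of the bipartite graph lies in at least 0.58d candidates. The candidates are edges independently, each with probability at least 0.01.

If there is no perfect matching, Hall's theorem gives sets A and A′ on opposite sides, with no edge between them and |A|+|A′| = r+1. We may assume a = |A| ≤ |A′|. Then A′ omits only a−1 < d/2 vertices of its side, so there are at least 0.08da candidates between A and A′. The probability that such sets exist is at most

$$\sum_{a\ge1} 2\,\big(d^2\cdot 0.99^{\,0.08d}\big)^a=\exp(-\Omega(d)).$$

Failure at v depends only on the sets K(u) with u within distance 1 of v. It is thus independent of all but d³ other failures, and the Local Lemma applies. ∎

**Lemma 4:** Let n be sufficiently large, m = ⌈√n⌉ and H = (Z_k)^(n−m). There is a colouring c : H → Z_d such that:

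a) the sizes of the colour classes differ by at most 1;

b) each node sees at least 0.61d colours;

c) for each y ∈ H and colour α, at least 0.61d directions s of H admit a direction s′ ≠ ±s of H with c(y+s+s′) = α.

Proof: Colour H uniformly at random. Its degree is d′ = d−2m = (1−o(1))d. The counts in b) and c) both have mean (1−1/e−o(1))d, and 1−1/e > 0.63. Each count is below 0.62d with probability exp(−Ω(d)). For b) this follows from bounded differences. For c) it follows from the read-2 bound, since y+s+s′ determines {s, s′}.

Also partition H arbitrarily into blocks with sizes between d²⁰ and 2d²⁰. In a block of size r, the number of nodes of a given colour differs from r/d by more than r/d⁹ with probability at most 2exp(−2d²).

Each of these bad events shares variables with at most d^O(1) others, so the Local Lemma avoids them all. Every class then has size within |H|/d⁹ of |H|/d.

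To obtain a), fix target sizes and move at most 2|H|/d⁸ nodes, one at a time, from classes that are too large to classes that are too small. The moved nodes can be chosen at mutual distance at least 5. Indeed, earlier choices exclude at most 2|H|/d³ nodes, which is less than the size of any class that is too large. A ball of radius 2 then contains at most one moved node, so each count drops by at most 2. ∎

## V. THE COST OF HARDWIRED SWITCHING

### A. Large arity

We begin with a case in which the stream system can be written down directly.

**Proposition 2:** If n = 2, k ≥ 8 and 4 divides k, there is a stream system of length k²/4 = T₀ and depth 3.

Proof: For a node (x, y), let r = x+y mod k, with 0 ≤ r < k. Let its successor be (x, y+1) if r ∈ {1, 3, 5, 7}, and (x+1, y) otherwise. Since k steps translate a node by (−4, 4), this gives four cycles of length k²/4. They are indexed by the invariant

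$$i=y-\big|\{t\in\{1,3,5,7\}:t<r\}\big| \pmod 4 .$$

Besides its successor and predecessor, a node of C_i has two neighbours, both on C_{i−1} ∪ C_{i+1}. Put ε = (−1)^r. One of the two lies on C_{i+ε}, namely (x, y+1) if r is even and (x, y−1) if r is odd.

Give colour i+ε to the arc to that neighbour, colour i to the arc to the successor, colour i−ε to the arc to the predecessor, and colour i+2 to the last arc. The predecessor has the opposite ε, so the colours i±1 reach their cycles within two arcs. Applying this to the last neighbour shows that colour i+2 reaches its cycle within three arcs. ∎

**Proposition 3:** If n ≥ 2 and k ≥ 32n², there is a stream system with L+δ−1 ≤ T₀ + 4n(18n)ⁿ.

Proof: *Step 1: boxes.* Let M = ⌊k/(8d²)⌋ ≥ 1. Put M₁ = 2dM and M_j = 2d(M+1) for j ≥ 2. These numbers have greatest common divisor 2d, and k/(8d) < M_j ≤ k/(2d).

Cut the j-th ring into M_j consecutive intervals, numbered from 0, with the following lengths. Deal out ⌊k/2⌋ units of length 2 to the intervals in cyclic order. If k is odd, add 1 to interval 1 when j = 1, and to interval 0 when j ≥ 2. All lengths lie between 2d and 9d.

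The torus is thus cut into boxes indexed by b ∈ ∏ Z_{M_j}. All have even size, except b* = (1, 0, …, 0) when k is odd.

The *level* of b is b₁+…+b_n mod 2d. Boxes of level 2i are the *lower* boxes of colour i, and boxes of level 2i+1 are the *upper* boxes of colour i. Together they form the *territory* V_i.

Each territory is connected. Indeed, a lower box b is joined to b+e_j−e_{j′} through the upper box b+e_j. The vectors e_j−e_{j′} generate a subgroup of index gcd(M₁, …, M_n) = 2d, which must therefore consist of all vectors of level 0.

The territories also have nearly equal sizes. In ring j, the intervals numbered r modulo 2d have total length k/(2d)+ε_j(r), where |ε_j| ≤ 3 and ε_j has sum zero. The number of nodes at each level is the convolution of these n functions on Z_{2d}. It equals N/(2d) + ε₁∗…∗ε_n, because all the mixed terms vanish. Hence

$$|V_i|\le N/d+2\cdot3^n(2d)^{n-1}\le N/d+(6d)^n.$$

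*Step 2: cycles in the boxes.* Give each box the cycle of Lemma 1, using the same path P for boxes with the same cross-section. For any two adjacent boxes of one territory we choose a *square*, that is, a 4-cycle consisting of one edge of each box cycle and two edges between the boxes.

For b and b+e₁, use the edges of Lemma 1a). For b and b+e_j with j ≥ 2, use the edges of Lemma 1b) in columns 2j−2 and 2j−1 of two facing rows. Neither row may be the exceptional row of its box. If n = 2, the facing rows are end rows, so they are not exceptional. If n ≥ 3, there are at least 2d facing pairs, and at most two are excluded.

The squares are disjoint. Within a box, different values of j use different columns, and the two squares for one j lie on opposite faces.

Choose a spanning tree on the boxes of each territory. Orient the box cycles so that, in the square of each tree edge, the two cycle edges point in opposite directions. Let g_i be the successor map on V_i.

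If k is odd, let z be the node missed in b*, let y = (a−1, P_{ρ−2}) in that box, and set g₀(z) = y. The nodes z′ = z+e₁ and y′ = y+e₁ lie in a lower box of colour 1. They are consecutive on its cycle, by Lemma 1c). Reversing all cycles of V₁ if necessary, we may assume g₁(z′) = y′.

*Step 3: the other colours.* In a box of colour i, give the face ±e_j the colour i±(j−1), for 3 ≤ j ≤ n. Colour the other four faces as follows.

| Type of box | +e₁ | −e₁ | +e₂ | −e₂ |
|---|---|---|---|---|
| L0: lower, b₂ even | i+1 | i−1 | i+n | i+n |
| L1: lower, b₂ odd | i−1 | i−1 | i+1 | i+n |
| U0: upper, b₂ even | i+1 | i−1 | i+n | i+n |
| U1: upper, b₂ odd | i+1 | i+1 | i+n | i−1 |

Apply Lemma 2 to each box. Starting in V_i, the possible moves of each colour from box to box are these.

- Colour i+1 moves from U1 to L1 or V_{i+1}, from L0 and L1 to U0, and from U0 to V_{i+1}.
- Colour i−1 moves from L1 to U1 or V_{i−1}, from U0 and U1 to L0, and from L0 to V_{i−1}.
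- Colour i+n moves from L0 to U1 or V_{i−1}, from U0 to L1 or V_{i+1}, from U1 to V_{i+1}, and from L1 to V_{i−1}.
- Colour i±(j−1), for j ≥ 3, changes the level by ±1 at each move, and so reaches V_{i±1} within two moves.

Thus a colour α ≠ i leaves V_i after visiting at most three boxes. It enters a territory whose index is closer to α in the cyclic order of Z_d. It therefore reaches V_α after at most 3n boxes. It repeats no node within one visit to a box, so this takes at most 3n(9d)ⁿ arcs.

*Step 4: joining the cycles.* Take a tree edge of V_i. Let its square have u, v in one box and u′ = u+s, v′ = v+s in the other, with g_i(u) = v and g_i(v′) = u′. Exchange the colours of the arcs u→v and u→u′, and those of v′→u′ and v′→v. This preserves (S1) and joins two cycles of colour i.

The colour which left the first box by u→u′ now follows u→v→v′, because u and v lie on the same face. Likewise v′→v becomes v′→u′→u. So the box-to-box moves of Step 3 are unchanged. When all tree edges have been treated, g_i has one cycle C_i through all of V_i, apart from z.

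It remains to cover z when k is odd. The box b* has type U0 and b*+e₁ has type L0. By the table,

g₁(z) = z′, g₁(y) = y′, g₀(z′) = z, g₀(y′) = y.

These four nodes lie in none of the earlier squares. Exchange colours 0 and 1 at z and at z′. The cycle C₁ now passes through z′, z, y, y′, and so gains two nodes. Colour 0 now follows z→z′→y′→y, which ends on C₀. No walk needs more than three extra arcs to reach its cycle.

We have obtained a stream system with L ≤ N/d + (6d)ⁿ + 2 and δ ≤ 3n(9d)ⁿ + 3. Therefore L+δ−1 ≤ T₀ + 4n(9d)ⁿ. ∎

### B. Large dimension

**Proposition 4:** There is n₀ such that, for all n ≥ n₀ and all k ≥ 3, the torus has a stream system of length T₀+1 and depth 2.

Proof: Write V = F × H, where F = (Z_k)^m and m, H and c are as in Lemma 4. We construct cycles to which Lemma 3 applies.

*Step 1: fibres.* Arrange F as a grid with k columns and k^(m−1) rows, each row being a ring. If k is even, take the comb. If k is odd, take the comb of all rows but the last. Then replace the edge between columns 0 and 1 of the comb's last row by a detour around the remaining ring. In both cases we get a Hamiltonian cycle of F with at least ⌊3^(m−1)/2⌋ disjoint ears. For large n this number exceeds d³⁰+1+2d¹².

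Put a copy of this cycle in each *fibre* F × {y}, with colour c(y). To *detach* an ear w, u, v, w′ in a fibre is to replace it there by the edge ww′. We use two operations.

- A *ladder* along a path y₀, …, y_r of H detaches an ear in the fibres y₁, …, y_{r−1}. It deletes the middle edge uv of the same ear in the fibres y₀ and y_r. It then adds the paths (u,y₀), …, (u,y_r) and (v,y₀), …, (v,y_r).
- A *transfer* from y to a neighbour y′ detaches an ear in the fibre y. In the fibre y′ it replaces the edge uv by the path (u,y′), (u,y), (v,y), (v,y′).

Both operations preserve a partition of V into cycles, provided no ear is used twice in the same fibre. A ladder whose ends lie on different cycles joins these cycles. We shall ensure the stronger condition:

(∗) Operations which use the same ear take place at distance at least 5 from each other in H.

*Step 2: one cycle per colour.* By Lemma 4c), every node of H is within distance 2 of every colour class. So each class becomes connected when its nodes at distance at most 5 are joined. Choose a spanning tree of each class, and represent each tree edge by a shortest path of H.

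If one of these paths comes within distance 4 of another, both its ends are within distance 14 of the first end of the other. This leaves at most d³⁰ possibilities. A greedy assignment of d³⁰+1 ears to the paths therefore satisfies (∗).

Build all these ladders. Each one joins two different cycles, because the tree edges form a forest. We obtain d cycles C_α, and every node of the fibre y which has not been detached lies on C_{c(y)}.

*Step 3: equal lengths.* There are fewer than |H| ladders, and each moves at most 8 nodes from one colour to another. With Lemma 4a), for large n,

$$\sum_\alpha\big|\,|C_\alpha|-N/d\,\big|\le d|F|+16|H|\le17|H|.$$

Choose integers L_α ≡ |C_α| (mod 2) with sum N and with the least possible sum of squares. They differ by at most 2. These lengths can be reached by at most (17|H|+2d)/4 ≤ 5|H| moves, each shortening some C_α by 2 and lengthening some C_β by 2.

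Reserve d¹² pairs of unused ears. To make one move, take a node y of colour β. By Lemma 4c) there is a path y″, y′, y with c(y″) = α. Use one ear of a reserved pair for a transfer from y″ to y′, and the other ear for a transfer from y′ to y. The net effect on the lengths is the required one.

There are at least ⌊|H|/d⌋·d¹² choices of y and of the pair. To maintain (∗), it is enough that y be at distance more than 8 from the corresponding node of each earlier move with the same pair. This excludes at most 5|H|d⁹ choices, so every move can be made.

Let L be the greatest final length. Then N ≥ L+(d−1)(L−2), so L−2 ≤ (N−2)/d < T₀. Hence L ≤ T₀+1.

*Step 4: relays.* Colour each node by its final cycle, and fix a node (x, y). By (∗), at most four nodes (x, y′) with y′ within distance 2 of y have a colour other than c(y′). So in the layer {x} × H, the counts of Lemma 4b) and 4c) have dropped by at most 4 and 8 respectively. For large n both remain at least 0.6d, and Lemma 3 applies. ∎

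### C. Switches that do not copy

Under a non-copying wiring, the data move along closed trails. Two trails which meet at two nodes in the same order, within the duration of the broadcast, produce a duplicate. The next proof shows that this must happen often. It does not use the structure of the torus.

**Proposition 5:** In any d-regular network with N nodes and d ≥ 4, the time T of a non-copying wiring satisfies

$$T\ \ge\ \frac{N-1}{d}+\frac{N}{2800\,d^2}-\frac14 .$$

Proof: Assume that T is finite. In T steps each node makes exactly w = dT−(N−1) *useless* receptions, namely those of its own datum and all but one of those of each other datum. Put Λ = N/d. We must show that w ≥ Λ/2800 − d/4, so we may assume w ≤ Λ/100. Then λ = T+1−w satisfies λ ≥ 0.99Λ.

*Step 1: no early return.* We claim that h(f^t(e)) ≠ h(e) for every link e and 0 < t < λ. Otherwise e brings its head its own datum at step t. At each later step t′ it repeats what f^t(e) brought to the same node at step t′−t. This gives T−t+1 > w useless receptions, a contradiction.

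Let μ(v,u) be the number of pairs (e,t) with h(e) = v, 0 < t < λ and h(f^t(e)) = u. The claim and the definition of w give

$$\mu(v,u)\le d,\qquad \sum_u(\mu(v,u)-1)_+\le w. \tag{1}$$

*Step 2: crossings.* A *crossing* is an ordered pair of distinct links with the same head. There are Nd(d−1) crossings. For integers s and t, let G(s,t) be the number of crossings (e,e′) such that (f^s(e), f^t(e′)) is also a crossing. Since f is a bijection,

G(s,t) = G(t,s) = G(−s,−t).

By Step 1, G(s,0) = 0 for 0 < |s| < λ. By (1),

$$\sum_{0<s,t<\lambda}G(s,t)\le\sum_{v,u}\mu(v,u)\big(\mu(v,u)-1\big)\le dNw. \tag{2}$$

Now fix s with 0 < s < λ and a link e. Put v = h(e) and u = h(f^s(e)). Exactly μ(u,v) pairs (e′,t) with 0 < t < λ satisfy h(e′) = v and h(f^(−t)(e′)) = u. Summing over the dN links e gives

$$\sum_{0<t<\lambda}G(s,-t)\le dN+E(s),\qquad E(s)=\sum_e\big(\mu(h(f^s(e)),h(e))-1\big)_+ . \tag{3}$$

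By (1) again,

$$\sum_{0<s<\lambda}E(s)=\sum_{v,u}\mu(v,u)\big(\mu(u,v)-1\big)_+\le dNw. \tag{4}$$

*Step 3: second moment.* Let p = ⌈0.94Λ⌉ and q = ⌈0.05Λ⌉, so that p+q−2 < λ. For each of the (dN)² ordered pairs of links, let X(e,e′) count the pairs (a,b), with 0 ≤ a < p and 0 ≤ b < q, for which (f^a(e), f^(a+b)(e′)) is a crossing. The sum of X is pqNd(d−1). The Cauchy–Schwarz inequality gives

$$p^2q^2(d-1)^2\le\sum_{e,e'}X(e,e')^2=\sum_{s,t}(p-|s|)_+\,(q-|t-s|)_+\,G(s,t). \tag{5}$$

Only terms with |s|, |t| < λ occur on the right.

The term s = t = 0 is at most pqNd², and the other terms with st = 0 vanish. By (2), the terms with st > 0 total at most 2pq·dNw.

For the terms with st < 0, use (q−|s|−|t|)₊ ≤ (q/2−|s|)₊ + (q/2−|t|)₊. By the symmetries of G, (3) and (4), these terms total at most

$$4p\sum_{0<s<\lambda}(q/2-s)_+\big(dN+E(s)\big)\le 4p\Big(dN\,\frac{q^2}{8}+\frac q2\,dNw\Big).$$

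So the right side of (5) is at most pq·dN·(d + q/2 + 4w). Since (d−1)²/d² ≥ 9/16,

$$d+4w\ \ge\ q\Big(\frac{p(d-1)^2}{dN}-\frac12\Big)\ \ge\ 0.05\,\Lambda\Big(0.94\cdot\frac9{16}-\frac12\Big)\ \ge\ \frac{\Lambda}{700}.$$

This is the required bound on w. ∎

The results of this section combine as follows.

**Theorem:** There are absolute constants C and n₀ such that, for all k ≥ 3 and n ≥ 2, the following holds in the k-ary n-dimensional torus, with T₀ = ⌈(kⁿ−1)/2n⌉.

a) Some wiring, with copying allowed, has time at most T₀+C.

b) If n ≥ n₀, or if n = 2 and k ≥ 8 is a multiple of 4, some such wiring has time at most T₀+2.

c) The wirings in a) and b) can be gated so that, within the same bounds, each node receives each other datum exactly once and nothing else.

d) Every non-copying wiring has time at least (kⁿ−1)/2n + kⁿ/(11200n²) − 1/4.

Proof: Propositions 1, 2 and 4 give b) and its gating. For n < n₀ and k ≥ 32n², Propositions 1 and 3 give time at most T₀+4n₀(18n₀)^n₀, with its gating. Only finitely many tori remain. In each of them, forward the data around a Hamiltonian cycle for N−1 steps, wire the other links arbitrarily, and keep those links closed in the gated version. Enlarging C to cover these tori proves a) and c). Part d) is Proposition 5 with d = 2n. ∎

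## VI. CONCLUSION

In every k-ary n-dimensional torus with k ≥ 3 and n ≥ 2, the switching process of an all-to-all broadcast can be reduced to a fixed table with 2n entries per node. With one datum per link and step, this costs only a bounded number of extra steps, and it requires no arithmetic condition on k or n. The tables cannot all be permutations, since the excess is then at least of order kⁿ/n² for large tori.

Three questions remain open. The first is the best value of C. The constants C and n₀ given by the proof are very large, and no torus is shown here to need even T₀+1 steps when copying is allowed. The second is the asymptotically optimal time of a non-copying wiring, already for n = 2. The third is whether a bounded excess remains possible in tori with unequal sides, some of which are short.
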